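# Time-Varying Output Feedback for Stabilizable Bounded Jacobian Discrete-Time Systems: $n+3$ States Suffice Globally, and $2n+1$ Is Sharp on a Box for $n\ge 2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers built on interval observers use $2n$ or more states for a plant of order $n$. This paper asks how many states output feedback needs, whatever its architecture. The plants are globally Lipschitz discrete-time systems with nonlinear observations. The controllers are continuous and strictly causal, and may depend on time. We prove that if some feedback law, possibly of infinite memory, achieves global exponential input-to-state stability, then so does a periodic, globally Lipschitz controller with $n+3$ states, with an arbitrarily small loss in decay rate. No observability or incremental detectability is assumed. If the plant is exponentially stabilizable only from a given box and near the origin, then $2n+1$ states suffice and reproduce the noise-free closed-loop trajectories to any accuracy. For every $n\ge2$, there is such a plant, smooth and with a single input, on which every controller with $2n$ states fails. Finally, under measurement noise of prescribed size, no number of states depending only on the plant dimensions approximates the optimal closed-loop bound within a fixed factor.

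## I. Introduction

A controller that sees only noisy, partial measurements has to remember something about the past. For linear plants, the amount is classical: if output feedback can stabilize a plant of order $n$, then a controller of order $n$ can [1], [2]. This fact turns a search over all causal laws into a search over models of a fixed size. Its proof uses observers and the separation principle, neither of which is available for a general nonlinear plant.

Interval observers offer one way forward. They propagate upper and lower bounds on the state, called framers, and the feedback is designed to stabilize these bounds [3]. Khajenejad [4] developed this approach for bounded Jacobian discrete-time (DT) systems with nonlinear observations and noise, obtaining a controller with $2n$ states. The follow-up work [5] adds $n$ further states and reports better performance, while [6] lifts linear plants to a higher dimension so that time-invariant interval observers exist. The conditions in [4], [5] are only sufficient. When they fail, one cannot tell whether more states would help, or when to stop adding them.

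In the wider nonlinear literature, finite-dimensional output feedback is obtained under observability hypotheses [7]–[9]. For certain plants that are unobservable at the target, the work in [10] uses an infinite-dimensional controller. Dimension bounds are known for nonlinear Luenberger observers and the internal models derived from them [11], [12], and for local output regulators [13]. Recently, [14] showed that memory is unnecessary for state feedback stabilization of a class of switched systems, and named output feedback as a further question. We know of no bound on the controller order, in terms of $n$ alone, that follows from output feedback stabilizability itself.

Embedding theory suggests what to expect. A generic linear map into $\mathbb R^{2n+1}$ is injective on a set of box dimension $n$ [15], [16]. With $n+1$ coordinates, it is injective off a null set of any prescribed measure [17], [18]. The second fact does not give a controller, since stability concerns every initial state, and feedback might return a trajectory to the exceptional set indefinitely.

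*Contributions.* We consider globally Lipschitz DT plants and continuous, strictly causal controllers. The time index is not counted as a state.

1. Global exponential input-to-state stabilization, if possible at all, is possible with a periodic Lipschitz controller of order $n+3$, at almost the same rate (Theorem 1).
2. For plants that are exponentially stabilizable from a given box and near the origin, $2n+1$ states suffice to drive the box to the origin (Theorem 2). For $n\ge2$, this number cannot be lowered, even within the plant class of [4] (Theorem 3).
3. Near-optimal attenuation of noise of prescribed size admits no such bound, even for second-order plants with one input and one output (Theorem 4).

The main new idea is in the first result. A memory with $n+2$ coordinates may confuse different measurement histories. We show that each confusion lowers by one the dimension of the set of closed-loop states affected. Hence *no* trajectory is confused more than $n$ times, however long the design horizon. The results establish existence and limits, and they do not provide an efficient synthesis algorithm.

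## II. Preliminaries

*Notation.* $|\cdot|$ is the maximum norm, also for tuples, and $\|\cdot\|$ is the induced matrix norm. $\mathcal B_\rho$ is the closed ball of radius $\rho$ about the origin, and a box is a product of compact intervals. The $i$-th coordinate of a state $x$ is $x^i$, and $e_i$ is the $i$-th unit vector. The map $\mathrm{sat}_c$ clips each coordinate to $[-c,c]$. It is Lipschitz jointly in $c\ge 0$ and its argument.

We use packing dimension in the following form.

**Definition 1 (Dimension).** For a subset $S$ of a Euclidean space and $s\in\mathbb R$, we write $\dim S\le s$ if, for every $t>s$, $S$ is a countable union of bounded sets, each meeting $O(2^{it})$ dyadic cubes of side $2^{-i}$ as $i\to\infty$.

A negative bound forces $S=\emptyset$. Such bounds are preserved by subsets, countable unions and locally Lipschitz images, and they add under Cartesian products [19]. We also need a standard slicing property.

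**Proposition 1.** *If $S\subset\mathbb R^a\times\mathbb R^b$ and $\dim S\le s$, then for almost every $\xi\in\mathbb R^a$ the slice $\{\eta:(\xi,\eta)\in S\}$ has dimension at most $s-a$.*

*Proof.* Let $t'>t>s$, and take one of the pieces in Definition 1. Among the cubes of side $2^{-i}$ meeting it, let $N_i(\xi)$ count those whose projection contains $\xi$. Then $\int N_i=O(2^{i(t-a)})$, so $\sum_i2^{-i(t'-a)}N_i(\xi)<\infty$ for almost every $\xi$. For such $\xi$, the slice of this piece meets $O(2^{i(t'-a)})$ cubes. Apply this to all pieces, and let $t,t'\downarrow s$ along a sequence. ∎

**Proposition 2** ([20, Theorems 2.1.1 and 5.1.1]).

(i) *(Borsuk–Ulam) A continuous map from the boundary of $[-1,1]^{q+1}$ to $\mathbb R^q$ takes equal values at some pair $\eta,-\eta$.*

(ii) *(van Kampen–Flores) Let $\Delta$ be the set of probability vectors in $\mathbb R^{2n+3}$ with at most $n+1$ nonzero entries. A continuous map $\Delta\to\mathbb R^{2n}$ takes equal values at two points with disjoint supports.*

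## III. Problem Formulation

***System Assumptions.*** We study the plant

$$
x_{k+1}=f(x_k,u_k)+w_k,\qquad y_k=g(x_k)+v_k, \tag{1}
$$

with state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R^m$, output $y_k\in\mathbb R^l$, and noise $w_k,v_k$. Put $d_k=\max_{t<k}|(w_t,v_t)|$ and $d_0=0$.

**Assumption 1.** The maps $f$ and $g$ are globally Lipschitz with constant $L\ge1$, and $f(0,0)=0$, $g(0)=0$.

This covers the model of [4], in which $f(x,u)=f_0(x)+Bu$, when the Jacobian bounds are global and the origin is an equilibrium. A known feedthrough term can be subtracted from the output.

**Definition 2 (Laws and Controllers).** A *causal law* $\kappa$ is a sequence of continuous maps $u_k=\kappa_k(y_0,\dots,y_{k-1})$. A *controller of order $q$* is a system

$$
z_{k+1}=F_k(z_k,y_k),\qquad u_k=K_k(z_k),\qquad z_k\in\mathbb R^q, \tag{2}
$$

with continuous $F_k,K_k$. Unless stated otherwise, $z_0=0$. The controller is *Lipschitz* if each of its maps is globally Lipschitz, and *periodic* if its maps are periodic in $k$.

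Continuity is what makes the order meaningful, since without it one real number can store any history. The designs in [4] and [5] have the form (2), with $q=2n$ and $q=3n$, and with $z_0$ containing the initial bounds.

**Definition 3 (Stabilization).** Let $0<\lambda<1$. A causal law is *globally $\lambda$-stabilizing* if there is $C\ge1$ such that, for every initial state and noise sequence,

$$
|(x_k,u_k)|\le C\big(\lambda^k|x_0|+d_k\big),\qquad k\ge0. \tag{3}
$$

It *$\lambda$-stabilizes the box $\mathcal X_0$* if there is $C\ge1$ such that, without noise, $|x_k|\le C\lambda^k|x_0|$ for all $x_0$ in $\mathcal X_0$ and in some neighborhood of the origin.

**Problem 1.** Given that some causal law stabilizes (1), globally or from a box, bound the order of a stabilizing controller in terms of $n$ alone. Determine also whether a bounded order can preserve the closed-loop state bounds.

## IV. Proposed Control Design

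The design starts from the given law and has three steps.

(i) We restart the law every $N$ steps, so that its memory is a record of at most $N$ outputs. We compress this record by a generic encoder.

(ii) We count the decoding errors along a trajectory, and construct Lipschitz decoders on a finite horizon.

(iii) We make the construction uniform over all scales, and add one state that selects the scale.

### A. Generic Encoders

For $A\in\mathbb R^{q\times D}$ with $\|A\|\le\frac12$, define $E_A(p)=|p|e_1+Ap$. Then

$$
\tfrac12|p|\le|E_A(p)|\le\tfrac32|p|. \tag{4}
$$

Given a compact set $Y\subset\mathbb R^D$ of possible records and $p\in Y$, let

$$
\Phi(p)=\mathrm{conv}\{p'\in Y:E_A(p')=E_A(p)\}. \tag{5}
$$

The convex hull appears because a continuous decoder has to interpolate between records with the same code. By Carathéodory's theorem, $\Phi$ has a compact graph. By (4), every $\zeta\in\Phi(p)$ satisfies

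$$
|\zeta|\le2|E_A(p)|\le3|p|. \tag{6}
$$

The second assertion below is the usual embedding count [15], [16]. The first is the one that drives Theorem 1.

**Lemma 1 (Dimension Drop).** *Let $\dim Y\le n$, and let $S\subset\mathbb R^n\times Y$ satisfy $\dim S\le s\le n$. Put*

$$
S^A=\{(x,\zeta):\ \zeta\in\Phi(p)\setminus\{p\}\text{ for some }p\text{ with }(x,p)\in S\}.
$$

*For almost every $A$, we have $\dim S^A\le s-1$ if $q=n+2$, and $S^A=\emptyset$ if $q=2n+1$.*

*Proof.* For $1\le j\le D$, let $I_j$ be the set of tuples $(A,x,p,p_1,\dots,p_j)$ such that $(x,p)\in S$, all $p_i$ lie in $Y$, the vectors $p_i-p$ are linearly independent, and

$$
A(p_i-p)=(|p|-|p_i|)e_1,\qquad i=1,\dots,j.
$$

Where a given $j\times j$ minor of $[p_1-p,\dots,p_j-p]$ is nonzero, these equations determine $j$ columns of $A$. They do so as locally Lipschitz functions of $p,p_1,\dots,p_j$ and the other $D-j$ columns. Therefore

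$$
\dim I_j\le s+jn+q(D-j).
$$

By Proposition 1, for almost every $A$ the slice $I_j(A)$ has dimension at most $s-j(q-n)$.

Let $(x,\zeta)\in S^A$, with corresponding $p$. Then $\zeta-p$ is a nonzero vector in the span of the differences $p'-p$, with $p'$ as in (5). Choosing a basis among these differences gives

$$
\zeta=p+\sum_{i=1}^jt_i(p_i-p),
$$

where $j\ge1$, $t\in\mathbb R^j$ and $(x,p,p_1,\dots,p_j)\in I_j(A)$. Thus $S^A$ is covered by polynomial images of the sets $I_j(A)\times\mathbb R^j$. If $q=n+2$, these have dimension at most $s-2j+j\le s-1$. If $q=2n+1$, every $I_j(A)$ is empty. ∎

### B. Finite-Horizon Closed-Loop System

Fix positive integers $N,M$, and put $T=MN$ and $D=Nl$. A record in $\mathbb R^D$ has slots $0,\dots,N-1$, and $\iota_ty$ denotes the record with $y$ in slot $t$ and zeros elsewhere. Let $\kappa_0,\dots,\kappa_{N-1}:\mathbb R^D\to\mathbb R^m$ be Lipschitz. A map from a causal law is regarded as a function of the first $t$ slots.

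Starting from $\zeta_0=0$, consider for $k<T$ and $t=k\bmod N$ the recursion

$$
u_k=\kappa_t(\zeta_k),\quad x_{k+1}=f(x_k,u_k),\quad
p_{k+1}=\begin{cases}\zeta_k+\iota_tg(x_k),&t<N-1,\\0,&t=N-1.\end{cases} \tag{7}
$$

A *run* is any solution of (7) with $|\zeta_{k+1}|\le3|p_{k+1}|$. A *fault* is a time $k\ge1$ at which $\zeta_k\ne p_k$. An *epoch* is the time interval between two consecutive multiples of $N$. Each epoch starts with $\zeta=0$, so an epoch without faults applies $\kappa$ afresh to the current plant state.

**Lemma 2 (Bounded Number of Faults).** *Let $\mathcal X\subset\mathbb R^n$ be compact, let $\varepsilon>0$, and let $(q,b)$ be $(n+2,n)$ or $(2n+1,0)$. There are a Lipschitz controller of order $q$ on $T$ steps and a number $d>0$ with the following property. For every $x_0\in\mathcal X$ and all noise bounded by $d$, the states and inputs are within $\varepsilon$ of those of a run that starts in $\mathcal X$ and has at most $b$ faults.*

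*The controller satisfies*

$$
F_k=0\quad\text{whenever }k\equiv N-1\pmod N. \tag{8}
$$

*If $|\kappa_t(\zeta)|\le c|\zeta|$ for all $t,\zeta$, it also satisfies*

$$
|F_k(z,y)|\le3(|z|+|y|),\qquad|K_k(z)|\le2c|z|. \tag{9}
$$

*Proof.* *Step 1: Encoders.* We choose sets $Y_k$ and encoders $E_k$ recursively, and let $\Phi_k$ be the corresponding maps (5). A solution of (7) is *relaxed* if $x_0\in\mathcal X$ and $\zeta_k\in\Phi_k(p_k)$ for $k\ge1$. By (6), relaxed solutions are runs.

Let $R_k^j$ be the set of values $(x_k,\zeta_k)$ of relaxed solutions with at least $j$ faults up to time $k$. We maintain that the relaxed solutions up to time $k$ form a compact set, and that

$$
\dim R_k^j\le n-j,\qquad j=0,\dots,n+1. \tag{10}
$$

This holds at $k=0$. Assume that it holds at $k$, and let $S_j$ be the image of $R_k^j$ under the Lipschitz map $(x_k,\zeta_k)\mapsto(x_{k+1},p_{k+1})$. Let $Y_{k+1}$ be the projection of $S_0$ onto the record coordinates. It is compact and has dimension at most $n$.

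Choose one matrix $A$ for which Lemma 1 holds for all the sets $S_j$, and put $E_{k+1}=E_A$. Then

$$
R_{k+1}^0\subset S_0\cup S_0^A,\qquad R_{k+1}^j\subset S_j\cup S_{j-1}^A\quad(j\ge1),
$$

which gives (10) at $k+1$. Compactness persists because $\Phi_{k+1}$ has a compact graph.

By (10), $R_T^{n+1}$ is empty, so no relaxed solution has more than $n$ faults. If $q=2n+1$, then $S_0^A$ is always empty and there are no faults.

*Step 2: Decoders.* We use an approximate selection in the manner of Cellina [21]. For $\delta>0$, choose a finite set $Y_k^\delta\subset Y_k$ whose image under $E_k$ is $\delta$-dense in $E_k(Y_k)$. For $p\in Y_k^\delta$, define

$$
\omega_p(z)=\max\big\{0,\ \delta+\mathrm{dist}(z,E_k(Y_k^\delta))-|z-E_k(p)|\big\},
$$

and set

$$
\Gamma_k^\delta(z)=\mathrm{sat}_{2|z|}\left(\frac{\sum_p\omega_p(z)\,p}{\sum_p\omega_p(z)}\right),\qquad\Gamma_0^\delta=0 .
$$

The weights are bounded and Lipschitz, and their sum is at least $\delta$. Hence $\Gamma_k^\delta$ is globally Lipschitz. Moreover, for $p\in Y_k$,

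$$
\delta_i\to0,\quad z_i\to E_k(p)\quad\Longrightarrow\quad\mathrm{dist}\big(\Gamma_k^{\delta_i}(z_i),\Phi_k(p)\big)\to0. \tag{11}
$$

Indeed, a point $p'$ of positive weight satisfies $|E_k(p')-z_i|\le2\delta_i+|z_i-E_k(p)|$. By compactness, these points approach $Y_k\cap E_k^{-1}(E_k(p))$ uniformly. Their convex combination therefore approaches $\Phi_k(p)$, and by (6) the saturation has no effect in the limit.

*Step 3: The controller.* Put $K_k=\kappa_t\circ\Gamma_k^\delta$. Define $F_k$ by (8) if $t=N-1$, and otherwise by

$$
F_k(z,y)=E_{k+1}\big(\Gamma_k^\delta(z)+\iota_ty\big).
$$

The bounds (9) follow from (4) and the saturation. We claim that the approximation property holds with $d=\delta$ when $\delta$ is small.

Otherwise, take violating trajectories with $\delta_i\to0$. Along a subsequence, their initial states converge in $\mathcal X$. Suppose that their plant states and decoded records converge to a relaxed solution up to time $k$. Then their next plant states converge to $x_{k+1}$, and their next controller states converge to $E_{k+1}(p_{k+1})$, with $p_{k+1}\in Y_{k+1}$. By (11), along a further subsequence the next decoded records converge to a point of $\Phi_{k+1}(p_{k+1})$.

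By induction, a subsequence converges to a relaxed solution on all $T$ steps. That solution has at most $b$ faults, which is a contradiction. ∎

The bound on the number of faults does not depend on $M$. For a globally stabilizable plant, their total cost can therefore be spread over an arbitrarily long horizon.

### C. Global Control Design

Let $\kappa$ be globally $\lambda$-stabilizing. Fix $\alpha\in(\lambda,1)$ and $N$ with $C\lambda^N\le\alpha^N$. We record two consequences of (3).

First, there is $c$ such that

$$
|\kappa_t(y_0,\dots,y_{t-1})|\le c\max_{s<t}|y_s|,\qquad t<N, \tag{12}
$$

and in particular $\kappa_0=0$. To see this, realize any given outputs by taking $x_0=0$, $w=0$ and $v_s=y_s-g(x_s)$. Then (3) gives $|(x_t,u_t)|\le C\max_{s<t}(|y_s|+L|x_s|)$, and (12) follows by induction.

Second, every noise-free trajectory, under *any* input, satisfies

$$
|x_N|\le\alpha^N|x_0|+CL\max_{t<N}|(y_t,u_t)|. \tag{13}
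$$

Indeed, its states are those of the closed loop under $\kappa$ with $v_t=-g(x_t)$ and $w_t=f(x_t,u_t)-f(x_t,0)$. In that loop, the law sees zero outputs and applies zero inputs.

Next, fix $\Lambda\ge1$, depending only on $L,c,N$, such that during an epoch, endpoint included, all signals are bounded by $\Lambda$ times the norm of the plant state at its start. We require this for every plant satisfying Assumption 1 with constant $L$, in two situations:

- in runs with $|\kappa_t(\zeta)|\le c|\zeta|$;
- in noise-free closed loops satisfying (8) and (9), with $z_0=0$.

Such a constant exists because all the updates obey linear growth bounds.

**Lemma 3 (Uniformity in Scale).** *Let $C_1=(\Lambda\alpha^{-N})^{n+1}$. For every $M$ and $\varepsilon>0$, there is $L'$ such that the following holds for every $\rho>0$. Some controller of order $n+2$ on $T=MN$ steps satisfies (8) and (9), has maps that are $L'$-Lipschitz and bounded by $L'\rho$, and achieves*

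$$
|(x_k,u_k)|\le C_1\alpha^k|x_0|+\varepsilon\rho,\qquad 0\le k\le T, \tag{14}
$$

*without noise, for all $|x_0|\le\rho$. At $k=T$, the input is omitted.*

*Proof.* Put $f_\rho(x,u)=f(\rho x,\rho u)/\rho$, and rescale $g$ and $\kappa$ likewise. The rescaled triples satisfy Assumption 1, (3) and (12) with unchanged constants. By the Arzelà–Ascoli theorem, the closure $\mathcal P$ of $\{(f_\rho,g_\rho):\rho>0\}$ under locally uniform convergence is compact. Set $R=\Lambda^M$.

Fix $(\bar f,\bar g)\in\mathcal P$ and $\eta>0$. Choose $\sigma$ such that $(f_\sigma,g_\sigma)$ is within $\eta$ of $(\bar f,\bar g)$ on $\mathcal B_R$. Choose Lipschitz maps $\bar\kappa_t$ within $\eta$ of the $\sigma$-rescaled law on $\mathcal B_R$. By (12), applying $\mathrm{sat}_{c|\zeta|}$ does not increase this error, so we may assume $|\bar\kappa_t(\zeta)|\le c|\zeta|$.

Runs of $(\bar f,\bar g,\bar\kappa)$ from $\mathcal B_1$ stay in $\mathcal B_R$. In an epoch without faults, the states are those of the $\sigma$-rescaled closed loop with noise at most $(L+1)\eta$. Hence, in such an epoch,

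$$
|x_{\rm end}|\le\alpha^N|x_{\rm start}|+C(L+1)\eta .
$$

Any other epoch multiplies the norm by at most $\Lambda$. A run with at most $n$ faults thus satisfies

$$
|(x_k,u_k)|\le C_1\alpha^k|x_0|+M\Lambda^{M+1}C(L+1)\eta .
$$

Choose $\eta$ so that the last term is at most $\varepsilon/2$. Apply Lemma 2 with $\mathcal X=\mathcal B_1$ and accuracy $\varepsilon/(2C_1+2)$. The resulting controller achieves (14), with $\rho=1$, for the plant $(\bar f,\bar g)$ under all noise bounded by some $d>0$.

Under this controller, the noise-free signals of every plant in $\mathcal P$, started in $\mathcal B_1$, stay in $\mathcal B_R$. The controller therefore also works for every plant in $\mathcal P$ within $d$ of $(\bar f,\bar g)$ on $\mathcal B_R$, since the mismatch acts as noise. Saturating its maps at level $R$ affects neither these trajectories nor (8) and (9).

Finitely many of these neighborhoods cover $\mathcal P$. Let $L'$ bound $R$ and the Lipschitz constants of the corresponding controllers. Given $\rho$, take one that works for $(f_\rho,g_\rho)$, and replace its maps by $\rho F_k(z/\rho,y/\rho)$ and $\rho K_k(z/\rho)$. ∎

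It remains to select the scale continuously from the measurements. We use one more state $r$, in the spirit of norm estimators [22] and zooming quantizers [23]. It serves as the half-width of a candidate interval for the plant state.

**Theorem 1 (Global Stabilization with $n+3$ States).** *Let Assumption 1 hold, and suppose that some causal law is globally $\lambda$-stabilizing. For every $\mu\in(\lambda,1)$, there are a periodic Lipschitz controller with state $(z,r)\in\mathbb R^{n+2}\times\mathbb R$ and a constant $C'$ such that*

$$
|(x_k,z_k,r_k,u_k)|\le C'\big(\mu^k|(x_0,z_0,r_0)|+d_k\big),\qquad k\ge0, \tag{15}
$$

*for all initial states of the plant and controller and all noise sequences.*

*Proof.* Choose $\lambda<\alpha<\beta<\nu<\mu$, and let $N,c,\Lambda,C_1$ be as above. Fix $M$ such that $T=MN$ satisfies $C_1\alpha^T\le\beta^T$. Define

$$
C_2=L\big(C_1\Lambda^M\beta^{-T}+1\big),\qquad C_3=\frac{2CLC_2}{\beta^N-\alpha^N},
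$$

so that $C_3\ge C_2\ge2$. Choose $J\ge2$ such that the period $P=JT$ satisfies $C_3\beta^P\le\nu^P$. A period consists of $J$ *blocks* of length $T$.

For $i\in\mathbb Z$, let $(F_t^{[i]},K_t^{[i]})$ be the controller of Lemma 3 at scale $\rho_i=\Lambda^{JM}2^{i+2}$. The accuracy $\varepsilon$ will be fixed in Step 2.

*Step 1: The controller.* Let

$$
\varphi(s)=\max\{0,\min\{Js,\ 1,\ 1+J(1-s)\}\}.
$$

The integer translates of $\varphi$ sum to one. At time $k=jT+t$ within a period, where $0\le j<J$ and $0\le t<T$, update $z$ and compute $u$ by

$$
(F_k,K_k)=\sum_{i\in\mathbb Z}\varphi\Big(\log_2|r|-\frac jJ-i\Big)\,\big(F_t^{[i]},K_t^{[i]}\big), \tag{16}
$$

with value zero at $r=0$. Update $r$ by

$$
\hat r_k=\max\Big\{|r_k|,\ \frac{|(y_k,u_k)|}{C_2\beta^k}\Big\},\qquad
r_{k+1}=\begin{cases}\hat r_k,&k<P-1,\\C_3\beta^P\hat r_k,&k=P-1.\end{cases} \tag{17}
$$

At most two terms of (16) are active, and each has $2^i<|r|<2^{i+2}$. The active maps are therefore $O(|r|)$, while the weights have slopes $O(1/|r|)$. Thus (16) and (17) are globally Lipschitz in $(z,r,y)$ and vanish at the origin. The maps (16) also satisfy (8) and (9). In particular, $z=0$ at the start of every period after the first.

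In Steps 2 and 3, we consider one noise-free period that starts with $z_0=0$.

*Step 2: A correct interval stays correct and shrinks.* Suppose that $|x_0|\le\rho:=|r_0|$. The case $\rho=0$ is trivial, so let $\rho>0$. First hold $|r|$ at $\rho$ in (16).

Block $j$ uses a single controller from Lemma 3 unless the fractional part of $\log_2\rho-j/J$ lies in $(0,1/J)$. This exception occurs for at most one $j$. The exceptional block multiplies the norm by at most $\Lambda^M$.

Every block starts with $|x|\le\Lambda^{JM}\rho\le\rho_i$ for the active indices $i$. Hence (14) applies to all the other blocks, with additive error at most $4\Lambda^{JM}\varepsilon\rho$. Combining these estimates gives

$$
|(x_k,u_k)|\le C_1\Lambda^M\beta^{-T}\beta^k\rho+C_4\varepsilon\rho
$$

throughout the period, where $C_4$ is independent of $\varepsilon$ and $\rho$. Fix $\varepsilon$ with $C_4\varepsilon\le\beta^P$. Then $|(y_k,u_k)|\le C_2\beta^k\rho$ for $k<P$, and $|x_P|\le C_2\beta^P\rho$.

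By induction on $k$, the actual update (17) has $\hat r_k=\rho$ throughout the period. So the actual trajectory is the one just analyzed, and

$$
|x_0|\le|r_0|\quad\Longrightarrow\quad|x_P|\le r_P\le\nu^P|r_0|. \tag{18}
$$

*Step 3: If the interval ends up incorrect, the state has shrunk.* For arbitrary $x_0,r_0$, the update (17) gives $|(y_k,u_k)|\le C_2\beta^k\hat r_{P-1}$ for $k<P$. Apply (13) to the $JM$ epochs and sum the geometric series:

$$
|x_P|\le\alpha^P|x_0|+\frac{CLC_2\beta^P}{\beta^N-\alpha^N}\,\hat r_{P-1}=\alpha^P|x_0|+\frac{r_P}2 .
$$

Consequently,

$$
|x_P|>r_P\quad\Longrightarrow\quad|x_P|\le2\alpha^P|x_0|\le\nu^P|x_0|. \tag{19}
$$

*Step 4: Stability.* Consider a noise-free trajectory after its first period. By (18) and (19), each period multiplies $|(x,r)|$ by at most $\nu^P$, unless it starts with $|x|>|r|$ and ends with $|x|\le|r|$. By (18), this exception occurs at most once.

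The exceptional period and the first period each multiply the norm by at most a constant, because the closed loop is Lipschitz and fixes the origin. The same holds at times inside a period. Hence, without noise, there is $C_5$ such that

$$
|(x_k,z_k,r_k)|\le C_5\nu^k|(x_0,z_0,r_0)| .
$$

Choose a multiple $P'$ of $P$ with $C_5\nu^{P'}\le\mu^{P'}$. By the Lipschitz property, noise of size $d$ changes a trajectory by at most a constant times $d$ over $P'$ steps. Iterating over windows of length $P'$ and summing the resulting geometric series proves (15). ∎

Thus the infimal decay rate over all causal laws equals the infimal rate over periodic Lipschitz controllers of order $n+3$.

The last paragraph of the proof also shows when the hypothesis is automatic. It holds whenever a time-invariant or periodic Lipschitz controller, of any order, makes the noise-free closed loop globally exponentially stable. Section V-C shows that time variation cannot be removed from the conclusion.

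### D. Control Design from a Given Box

If the plant is stabilizable only from a box, a single fault may be irreversible. We then use the fault-free case of Lemma 2.

**Theorem 2 (Stabilization from a Box with $2n+1$ States).** *Let Assumption 1 hold, and let a causal law $\kappa$ $\lambda$-stabilize $\mathcal X_0$. Denote its noise-free trajectory from $x_0$ by $x_k^\kappa$. Let $\varepsilon>0$ and $\mu\in(\lambda,1)$.*

(i) *Some Lipschitz controller of order $2n+1$ achieves $|x_k-x_k^\kappa|\le\varepsilon\mu^k$ without noise, for all $x_0\in\mathcal X_0$ and $k\ge0$. Its Lipschitz constants may depend on $k$.*

(ii) *There are an eventually periodic Lipschitz controller of order $2n+1$ and $d>0$ such that $|x_k-x_k^\kappa|\le\varepsilon$ for all $x_0\in\mathcal X_0$, all $k\ge0$ and all noise bounded by $d$.*

*Proof.* On a finite horizon and a compact set of initial states, the trajectories of $\kappa$ depend uniformly continuously on $x_0$. They are also uniform limits of the trajectories of Lipschitz approximations of $\kappa$. So Lemma 2, with $M=1$ and $q=2n+1$, reproduces them to any accuracy, tolerates some positive noise level, and ends with $z=0$. Call such a controller a *stage*.

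Choose $0<\rho\le\varepsilon/(C+2)$ so that $\mathcal B_\rho$ lies in the neighborhood of Definition 3. Choose $N_0$ and $N$ with

$$
C\lambda^{N_0}\max_{x\in\mathcal X_0}|x|\le\tfrac12\rho\mu^{N_0},\qquad C\lambda^N\le\tfrac12\mu^N,
$$

and put $\rho_j=\rho\mu^{N_0+jN}$.

Begin with a stage of length $N_0$ on $\mathcal X_0$, with accuracy $\rho_0/2$. It gives the bound in (i) up to time $N_0$ and ends in $\mathcal B_{\rho_0}$. Then, for $j=0,1,\dots$, restart $\kappa$ through a stage of length $N$ on $\mathcal B_{\rho_j}$, with accuracy $\rho_{j+1}/2$. This stage ends in $\mathcal B_{\rho_{j+1}}$ and keeps $|x_k|\le(C+1)\rho\mu^k$. Since $|x_k^\kappa|\le\rho\mu^k$ for $k\ge N_0$, (i) follows.

For (ii), follow the initial stage by repeating the stage $j=0$ forever. Let $d$ be the smaller noise tolerance of these two stages. Each repetition returns the state to $\mathcal B_{\rho_0}$ and keeps $|x_k|\le(C+1)\rho$, which gives (ii). ∎

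In particular, any closed-loop intervals that are valid for $\kappa$ without noise remain valid for the controller in (i), after widening by $\varepsilon\mu^k$.

## V. Illustrative Examples

The following examples show the limits of Theorems 1 and 2. The first two have the additive form of [4]. In both, the controller must store a vector before it learns which entry matters. This combines the index problem of communication complexity [24] with the topological method used for nonlinear widths [25].

### A. A Plant for Which $2n$ States Fail

**Theorem 3.** *For every $n\ge2$, there are a plant satisfying Assumption 1 and a box $\mathcal X_0$ with the following properties.*

(i) *The input is scalar, $f(x,u)=f_0(x)+e_1u$, and $f_0,g$ are smooth with bounded Jacobians.*

(ii) *Some causal law $\frac12$-stabilizes $\mathcal X_0$.*

(iii) *Every controller of order at most $2n$, with any fixed $z_0$, has an unbounded noise-free trajectory starting in $\mathcal X_0$.*

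*Proof.* *The plant.* Let

$$
\mathcal X_0=[-1,1]\times[5,6]\times[-1,1]^{n-2},\qquad\Psi(x)=\big(\tfrac12x^1,\ x^2-2,\ \tfrac12x^3,\dots,\tfrac12x^n\big).
$$

A *copy* of the complex $\Delta$ in Proposition 2 is a union of disjoint $n$-simplices in $\mathcal X_0$, one for each $n$-face of $\Delta$, each equipped with an affine bijection onto that face.

Place disjoint copies $\Delta_1,\dots,\Delta_{2n+3}$ in $\{|x^1|\le\frac12\}$. Choose smooth maps $\pi,\chi:\mathbb R^n\to\mathbb R^{2n+3}$ such that $\pi$ agrees with the affine bijections and $\chi=e_i$ near $\Delta_i$. Take $0<\tau\le\frac1{32}$ so small that, for $x\in\Delta_i$ and $|s|\le8\tau$,

$$
\chi(x+se_1)=e_i,\qquad|\pi(x+se_1)-\pi(x)|\le\frac1{4(n+1)}. \tag{20}
$$

Place two more copies $\Delta_\pm$ in the slabs $\pm x^1\in[1-4\tau,1-2\tau]$. Modify $\pi$ smoothly within $\{|x^1|>\frac34\}$ so that it agrees with their affine bijections as well. This does not affect (20).

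Choose smooth scalar functions with bounded derivatives as follows:

- $\psi(s)=s-2$ on $[3,6]$, $\psi=0$ on $[-\frac12,2]$, and $\psi(s)=2s$ for $s\le-1$;
- $0\le\theta\le3$, with $\theta=0$ on $(-\infty,0]$ and $\theta=3$ on $[\tau,\infty)$;
- $\varrho\ge\frac14$, with $\varrho=\frac14$ on $(-\infty,2]$, $\varrho=\frac12$ on $[3,4]$, and $\varrho=1$ on $[5,\infty)$.

Choose smooth, compactly supported $g$ and $h$ that vanish for $x^2\le\frac12$ and satisfy, for $x\in\mathcal X_0$,

$$
g(x)=\pi(x),\qquad g(\Psi x)=\chi(x),\qquad h(x)=h(\Psi x)=0,
$$

$$
h(\Psi^2x)=4(n+1)\langle\pi(x),\chi(x)\rangle .
$$

This is possible because $\mathcal X_0$, $\Psi\mathcal X_0$ and $\Psi^2\mathcal X_0$ are disjoint compact subsets of $\{x^2\ge1\}$. The plant is

$$
\begin{aligned}
x^1_{k+1}&=\tfrac12x^1_k+h(x_k)+u_k,\\
x^2_{k+1}&=\psi(x^2_k)-\theta\big(|x^1_k|-\varrho(x^2_k)\big),\\
x^j_{k+1}&=\tfrac12x^j_k,\qquad j\ge3 .
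\end{aligned}
$$

The $\theta$ term vanishes near $x^1=0$, so it is smooth, and (i) holds.

*A stabilizing law.* Take $u_2=-4(n+1)\langle y_0,y_1\rangle$, and $u_k=0$ otherwise. From $\mathcal X_0$, this gives $x_1=\Psi x_0$, $x_2=\Psi^2x_0$ and $x_3\in\mathcal B_{1/8}$. In $\mathcal B_{1/4}$, the output is zero, and zero input at least halves the norm of the state. This proves (ii).

*The lower bound.* Suppose that a controller of order at most $2n$ keeps every trajectory from $\mathcal X_0$ bounded. Once $x^2\le-1$, the second coordinate diverges under any input. So no trajectory reaches a state with

$$
x^2\in[0,2]\cup[3,4]\quad\text{and}\quad|x^1|\ge\varrho(x^2)+\tau. \tag{21}
$$

The input $u_0$ is a constant. Taking $x_0^1=\pm1$ and excluding (21) at time 1 gives $|u_0|<\tau$.

For $p\in\Delta$, put $s(p)=2u_0+4K_1(F_0(z_0,p))$. If $x_0\in\mathcal X_0$ has $\pi(x_0)=p$ and $|x_0^1|\le1-2\tau$, then

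$$
x_1=\Psi(x_0+2u_0e_1),\qquad x_2=\Psi^2(x_0+s(p)e_1).
$$

Such an $x_0$ exists in each of $\Delta_+$ and $\Delta_-$. If $|s(p)|\ge8\tau$, one of them has $|x_2^1|\ge\frac14+\tau$, which is excluded. Thus $|s(p)|<8\tau$ for all $p\in\Delta$.

By Proposition 2(ii), there are $p,p'\in\Delta$ with disjoint supports and $F_0(z_0,p)=F_0(z_0,p')$. In particular, $s(p)=s(p')$. Pick $i$ with $p_i\ge1/(n+1)$, so that $p_i'=0$. Take $x_0,\tilde x_0\in\Delta_i$ with $\pi(x_0)=p$ and $\pi(\tilde x_0)=p'$.

The two trajectories have the same $z_1$. By (20), they also have the same $y_1=e_i$, and hence the same $u_2$. Using (20) again,

$$
x_3^1-\tilde x_3^1\ \ge\ 4(n+1)\Big(\frac1{n+1}-\frac1{2(n+1)}\Big)-\frac18\ >\ 1 .
$$

At time 3, both second coordinates are zero, and one first coordinate exceeds $\frac12$ in modulus. That state satisfies (21), which is a contradiction. ∎

Theorems 2 and 3 together show that, for $n\ge2$, the worst-case order needed to drive a stabilizable box to the origin is exactly $2n+1$. On this plant, no continuous $2n$-state framer with continuous static feedback succeeds, whatever its gains, decomposition functions or coordinates.

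### B. Noise of Prescribed Size

In Theorem 2(ii), the admissible noise level depends on the design. If the noise level is prescribed instead, no order bound survives.

**Theorem 4.** *For every $q\ge1$ and $H>0$, there are a plant satisfying Assumption 1 and a box $\mathcal X_0$ with the following properties. The plant has $n=2$, $m=l=1$ and $f(x,u)=f_0(x)+e_1u$, where $f_0,g$ are smooth with bounded Jacobians. For $x_0\in\mathcal X_0$, $w=0$ and $|v_k|\le1$, some causal law guarantees $\sup_k|x_k|\le2$. Every controller of order at most $q$, with any fixed $z_0$, has an admissible trajectory with $\sup_k|x_k|\ge H$.*

*Proof.* Put $a=q+1$. Choose smooth 1-Lipschitz functions $b_1,\dots,b_a:\mathbb R\to[0,H]$ with disjoint compact supports, and points $\gamma_i$ with $b_i(\gamma_i)=H$.

There is a smooth curve $\xi\mapsto(s(\xi),\gamma(\xi))\in\mathbb R^a\times\mathbb R$, $\xi\in[\frac12,1]$, that passes through all the points $(\pm\frac32e_i,\gamma_i)$ and satisfies

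$$
b_i(\gamma(\xi))\ne0\quad\Longrightarrow\quad|s_i(\xi)|=\tfrac32 . \tag{22}
$$

Indeed, each of these points can be joined to a common point while respecting (22). First raise the other entries of $s$ to $\frac32$, then move $\gamma$ beyond all the supports, and then move $s_i$ to $\frac32$. Concatenate these paths, pausing smoothly at the corners.

Let $\mathcal X_0=[-1,1]\times[\frac12,1]$, and consider

$$
x^1_{k+1}=h(x_k^2)+u_k,\qquad x^2_{k+1}=\tfrac13x^2_k,\qquad y_k=g(x^2_k)+v_k .
$$

The intervals $3^{-t}[\frac12,1]$, $t\ge0$, are disjoint. So we can choose smooth $g,h$, compactly supported in $(0,\infty)$, with

$$
g(3^{-t}\xi)=s_{t+1}(\xi)\ \ (0\le t<a),\qquad g(3^{-a}\xi)=\gamma(\xi),
$$

$$
h(3^{-a-1}\xi)=\tfrac23\sum_ib_i(\gamma(\xi))\,s_i(\xi),\qquad h(3^{-t}\xi)=0\ \ (t\ne a+1).
$$

Consider the law $u_{a+1}=-\sum_ib_i(y_a)\,\mathrm{sat}_1(2y_{i-1})$, with all other inputs zero, and let $\xi=x_0^2$. By (22), $\mathrm{sat}_1(2y_{i-1})=\frac23s_i(\xi)$ whenever $b_i(\gamma(\xi))\ne0$. Hence

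$$
|x^1_{a+2}|\le\sum_i|b_i(y_a)-b_i(\gamma(\xi))|\le2,
$$

since at most two terms are nonzero. All other state values are at most one in modulus.

For a controller of order at most $q$, the state $z_a$ is a continuous function of $(y_0,\dots,y_{a-1})$. By Proposition 2(i), it takes the same value at two vectors $\pm\eta$ with $|\eta|=1$. We may assume $\eta_i=1$ for some $i$.

These two output sequences arise, with admissible noise, from the two initial states for which $(s,\gamma)=(\pm\frac32e_i,\gamma_i)$. With $v_a=0$, both give $y_a=\gamma_i$, and hence the same $u_{a+1}$. The resulting values of $x^1_{a+2}$ are $u_{a+1}\pm H$, and one of them has modulus at least $H$. ∎

### C. The Need for Time Variation

The following Brockett-type obstruction shows that Theorem 1 is false for time-invariant controllers, of any finite order. Let $\mathrm{med}$ denote the median, and consider

$$
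x^1_{k+1}=u_k,\qquad x^2_{k+1}=x^2_k+\mathrm{med}(0,\ x_k^1,\ x_k^1-u_k),\qquad y_k=x_k .
$$

The inputs $u_0=u_2=0$ and $u_1=-(y_0^1+y_0^2)$ give $x_3=0$. Repeating this Lipschitz rule every three steps yields (3).

Suppose that a time-invariant controller achieved an estimate of the form (15). With $w_k\equiv e_2$ and $v=0$, the closed loop would be a continuous self-map of a Euclidean space for which one ball absorbs every bounded set. By Horn's theorem [26], such a map has a fixed point. At that point $u=x^1$, so the median is zero and $x^2=x^2+1$, which is impossible.

## VI. Conclusion and Future Work

For globally Lipschitz DT plants and continuous, strictly causal, time-varying controllers, the memory needed by output feedback depends on the task. Global exponential input-to-state stabilization, when achievable, needs at most $n+3$ states. Driving a stabilizable box to the origin needs exactly $2n+1$ in the worst case, for $n\ge2$. The global bound can be the smaller one because global stabilizability permits recovery from a bounded number of memory faults. Near-optimal attenuation of noise of prescribed size has no bound in terms of the plant dimensions.

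We have not shown that $n+3$ is optimal. Theorem 1 does not preserve the overshoot or the noise gain of the original law, and it gives no explicit bound on the Lipschitz constants of the controller. These questions, together with tractable synthesis and the continuous-time case, remain open.
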